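# How Many Regressors Can Be Integrated Out? Minimax Rates for the Aggregator under Weak Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

In the weakly separable regression $E(Y|X=x,Z=z)=m\{x,g(z)\}$, Pinkse (1999) estimates the aggregator $g$ by marginal integration. His bound has the $d_z$-variate exponent when $d_x\le r$, where $r\ge2$ is the number of derivatives of both the regression function and the unknown regressor density. I determine how far this can be improved. Suppose that $d_z\ge 2$, the density is bounded away from zero, the conditional variance is bounded, $m$ is monotone in $g$, and one partial derivative of $g$ is bounded away from zero. Then the minimax rate for $g$ at an interior point is

$$n^{-r/(2r+d_z)}+n^{-4r/(4r+d_x+d_z+1)}.$$

The $d_z$-variate rate is therefore attainable if and only if $d_x\le 4r+3d_z-1$. I also find the exact uniform rate on interior cubes, logarithms included, and the corresponding rates for marginal rates of substitution. When $d_x>4r+2d_z$, the rate for $g$ is polynomially faster than is possible if either separability or the slope condition is dropped.

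## 1 Introduction

Weak separability lessens the curse of dimensionality by letting a group of regressors $z\in\mathbb R^{d_z}$ act only through a scalar aggregator $g(z)$. The aggregator is often of interest itself, since its level sets describe how the elements of $z$ substitute for one another. The remaining regressors $x\in\mathbb R^{d_x}$ are then controls. It is natural to ask how many controls can be admitted before they slow down the estimation of $g$.

Pinkse (1999) identifies $g$ as a weighted integral of the regression function over $x$ and estimates it by integrating a kernel estimator. With $r$ derivatives, his Theorem 2 gives the uniform bound

$$n^{-r/\{r+d_z+\max(r,d_x)\}}\log n .$$

So $r$ controls can be integrated out without changing the exponent. That theorem makes no use of separability.

In this paper I find the best possible rates when separability is used, together with a lower bound on one slope of $g$. The results are (i) an estimator that tolerates $4r+3d_z-1$ controls, (ii) lower bounds showing that this number and the rates beyond it are exact, both pointwise and uniformly, (iii) exact rates for the gradient of $g$ and for marginal rates of substitution, and (iv) a lower bound showing that at most $4r+2d_z$ controls can be tolerated if either separability or the slope bound is removed. Smoothness in $x$ may differ from smoothness in $z$.

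With many controls, the main obstacle is a bias that is the product of errors in the regression function and in the density. Correcting it takes pairs of observations with nearly equal $x$. Ordinarily both members of a pair must lie near the point of estimation $z$. Under weak separability, one of them may lie anywhere near the level surface through $z$. That surface is unknown, but a fixed number of iterations locates it accurately enough.

Marginal integrals, also called partial means or dose–response functions, were studied by Newey (1994) and Linton and Nielsen (1995). Kennedy et al. (2017) developed doubly robust estimators. The closest work is that of Bonvini and Kennedy (2022), who add higher order corrections; see also Zhang, Liu and Zhang (2026). These estimators do not exploit weak separability. By (iv), no guarantee based on the present smoothness conditions alone can match (i) once $d_x>4r+2d_z$.

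Horowitz and Mammen (2007), Juditsky, Lepski and Tsybakov (2009) and Schmidt-Hieber (2020) give optimal or nearly optimal rates for composite regression functions. Those rates are governed by the hardest component, whereas $g$ can converge much faster than $m$. Lewbel and Linton (2007) match points on level sets to estimate homothetically separable functions.

Several of my tools are borrowed. Hyperbolic truncation of multilinear expansions goes back to Smolyak (1963), and related truncations were used to estimate functionals by Kerkyacharian and Picard (1996) and Robins et al. (2008). The median of means is due to Nemirovsky and Yudin (1983). The lower bounds use random signs as in Birgé and Massart (1995) and Robins et al. (2009), localized as in Shen et al. (2020) and Kennedy et al. (2024). Shen et al. also split the sample into clusters of nearby points. What is new here is higher order correction along estimated level surfaces, a least favorable family that is exactly separable, and the resulting rates.

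Section 2 sets up the model, section 3 describes the estimator, section 4 states the results and section 5 concludes. The proofs follow the references.

## 2 Weak Separability and Identification

The data are $n$ independent copies of $(X,Z,Y)$. Write $d=d_z\ge2$, $\mathcal X=[0,1]^{d_x}$, $\mathcal Z_\tau=[-\tau,\tau]^d$ and $\mathcal B=\mathcal X\times\mathcal Z_1$. Let $f$ be the density of $(X,Z)$, let $a(x,z)=E(Y|X=x,Z=z)$, and put $q=af$. The symbols $\partial_k$ and $\nabla$ refer to $z$.

**Definition 1** *The function $a$ is weakly separable if $a(x,z)=m\{x,g^*(z)\}$ on $\mathcal B$ for some real-valued $g^*$ and some $m$ that is nondecreasing in its last argument.*

Fix a bounded probability density $\lambda$ on $\mathcal X$. Following Pinkse, normalize the aggregator as

$$g(z)=\int_{\mathcal X}a(x,z)\lambda(x)\,dx .$$

Let $\mathcal X_\lambda$ be the closed support of the measure $\lambda(x)dx$. If $a$ is continuous and weakly separable, then

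$$g(z)=g(z')\quad\Longrightarrow\quad a(x,z)=a(x,z')\ \text{ for all }x\in\mathcal X_\lambda. \tag{1}$$

Indeed, $a(\cdot,z)-a(\cdot,z')$ is continuous, has one sign, and has zero $\lambda$-integral. This is the idea of Pinkse's Theorem 1. The marginal rates of substitution are the elements of $\nabla g/\partial_1g$. They depend only on the level sets of $g$.

For $r>0$, let $\|u\|_{C^r}$ be the sum of the supremum norms of the derivatives of order at most $\lceil r\rceil-1$ and the Hölder seminorms, of exponent $r-\lceil r\rceil+1$, of the highest ones. For fixed $s>0$ and $r\ge2$, set

$$\|u\|_{s,r}=\sup_z\|u(\cdot,z)\|_{C^s}+\sup_x\|u(x,\cdot)\|_{C^r},\qquad b=\frac{r\,d_x}{s}.$$

The number $b$ is the effective number of controls. In Pinkse's setting, $s=r$ and $b=d_x$.

## 3 Estimation Method

The goal is estimation on $\mathcal Z_\tau$ for a fixed $\tau\in(0,1)$. The method uses $r$, $s$ and the constant $L$ of section 4. For $\nu\in\{0,1\}$ and $T\ge1$, define

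$$\varepsilon_\nu(n,T)=\Big(\frac Tn\Big)^{\frac{r-\nu}{2r+d}}+\Big(\frac T{n^2}\Big)^{\frac{2r-\nu}{4r+b+d+1}},\qquad \pi_n=\Big(\frac{\log n}{n}\Big)^{\frac r{2r+b+d}}. \tag{2}$$

Fix an integer $M>(2r+b+d)/r$, so that $\pi_n^M\le 1/n$ for large $n$. Put $\beta=(1-\tau)/(2M)$ and $\eta_k=\pi_n^{k+1}+\varepsilon_0(n,\log n)$.

Split the sample into $M+2$ equal parts. One part gives a pilot density estimator $\hat f$ with values in $[1/L,L]$ and uniform error of order $\pi_n$. The others serve stages $k=0,\dots,M$. Stage $k$ estimates $g$ on $\mathcal Z_{1-2k\beta}$.

Stage 0 estimates $\int\lambda q/\hat f\,dx$. Each later stage has three steps.

*Smoothing.* Let $K$ be a $C^\infty$ kernel supported in $[-1,1]^d$ that reproduces polynomials of degree less than $r$. Convolve the previous estimate with $K$ at bandwidth $\eta_{k-1}^{1/r}$, and call the result $\gamma$.

*Pooling.* Fix the point of estimation $z=(z_1,z_{-1})$. Put $t_0=\gamma(z)$ and $c_0=\beta/\{4dL(L+1)\}$. For $|t-t_0|\le c_0$ and $|v-z_{-1}|_\infty\le c_0$, let $w(t,v)$ be the point $(\zeta,v)$ with $\gamma(\zeta,v)=t$ and $|\zeta-z_1|\le\beta/2$. Define the level-surface average

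$$\bar u(x,t)=(2c_0)^{1-d}\int_{|v-z_{-1}|_\infty\le c_0}u\{x,w(t,v)\}\,dv .$$

*Correction.* Put $p_0(x)=\hat f(x,z)$, and let $p_1(x)$ be the level-surface average of $\hat f$ at $(x,t_0)$. For $z'$ near $z$, define

$$\tilde a(x,z')=\frac{\bar q\{x,\gamma(z')\}}{p_1(x)}\sum_{i=0}^{M-1}\Big[1-\frac{\bar f\{x,\gamma(z')\}}{p_1(x)}\Big]^i,$$

$$\Psi(z')=\int\Big\{\tilde a(x,z')+\frac{q(x,z')-\tilde a(x,z')f(x,z')}{p_0(x)}\Big\}\lambda(x)\,dx. \tag{3}$$

Formula (3) has the usual doubly robust form, with $\tilde a$ a polynomial approximation to the pooled regression $\bar q/\bar f$.

Both $\Psi(z)$ and $\nabla\Psi(z)$ are finite sums of integrals of products of unknown functions. In each product at most one factor is unpooled. Lemma 3 constructs estimators of such integrals, in a pointwise version and a high-confidence version. Their sum is the new estimate.

All stages before the last use the high-confidence version on a grid of mesh $1/n$, extended by nearest neighbors. The last stage also estimates $\nabla\Psi(z)$. It uses the pointwise version for pointwise loss and the grid version for uniform loss.

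The final estimates of $g$ and $\partial_kg$ are clipped to $[-L,L]$, and are set to zero if any step is undefined. To estimate $\nabla g/\partial_1g$, take the ratio of the estimates with the denominator truncated below at $1/L$.

## 4 Main Results

### 4.1 Attainable Rates

There are three assumptions. The constant $L\ge1$ is fixed.

**Assumption A** *On $\mathcal B$, $f\ge1/L$, $\|f\|_{s,r}\le L$, $\|a\|_{s,r}\le L$ and $E(Y^2|X,Z)\le L$.*

**Assumption B** *The function $a$ is weakly separable.*

**Assumption C** *$\partial_1g\ge1/L$ on $\mathcal Z_1$.*

For $s=r$, Assumption A corresponds to the conditions on the distribution in Pinkse's Theorem 2, except that two moments suffice. Assumption C is a quantitative version, on the whole cube, of the local monotonicity in his Assumption G.

Let $\mathcal P$ be the set of distributions satisfying all three. The target $\Gamma$ is either $g$, for which $\nu=0$, or one of $\nabla g$ and $\nabla g/\partial_1g$, for which $\nu=1$. Constants depend only on $d_x,d,r,s,L,\tau,\lambda$, and all statements are for sufficiently large $n$. Estimators may be randomized.

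**Theorem 1** *The pointwise and grid versions $\hat\Gamma$ and $\hat\Gamma^*$ of the estimator in section 3 satisfy*

$$\sup_{P\in\mathcal P}\sup_{z\in\mathcal Z_\tau}E|\hat\Gamma(z)-\Gamma(z)|\le C\varepsilon_\nu(n,1),$$

$$\sup_{P\in\mathcal P}E\sup_{z\in\mathcal Z_\tau}|\hat\Gamma^*(z)-\Gamma(z)|\le C\varepsilon_\nu(n,\log n).$$

### 4.2 Lower Bounds

In this subsection $L$ exceeds a constant that depends only on $d_x,d,r,s$, and $z^0\in\mathcal Z_\tau$ is fixed.

**Theorem 2** *There is a $c>0$ such that every estimator $\tilde\Gamma$ satisfies*

$$\sup_{P\in\mathcal P}P\big\{|\tilde\Gamma(z^0)-\Gamma(z^0)|\ge c\,\varepsilon_\nu(n,1)\big\}\ge\tfrac14,$$

$$\sup_{P\in\mathcal P}P\Big\{\sup_{z\in\mathcal Z_\tau}|\tilde\Gamma(z)-\Gamma(z)|\ge c\,\varepsilon_\nu(n,\log n)\Big\}\ge\tfrac14 .$$

*This remains true if $Y$ is known to be binary and $X$ is known to be uniformly distributed.*

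Theorems 1 and 2 match up to constants. Comparing the exponents in (2), the $d$-variate rate is attainable over $\mathcal P$, pointwise or uniformly, exactly when

$$b\le4r+3d-1\quad\text{for }g,\qquad b\le4r+3d-1+\frac{2(2r+d)}{r-1}\quad\text{for }\nabla g\text{ and }\nabla g/\partial_1g .$$

Since Theorem 2 covers marginal rates of substitution, the slowdown beyond the threshold is not caused by the normalization of $g$.

The next result shows that Assumptions B and C are both needed.

**Theorem 3** *Let $\mathcal P'$ be the set of distributions satisfying Assumptions A and B, or the set satisfying Assumptions A and C. Let $\Gamma$ be $g$ or $\nabla g$. There is a $c>0$ such that every estimator satisfies*

$$\sup_{P\in\mathcal P'}P\big\{|\tilde\Gamma(z^0)-\Gamma(z^0)|\ge c\,n^{-(4r-2\nu)/(4r+b+2d)}\big\}\ge\tfrac14 .$$

For $g$, this is polynomially slower than Theorem 1 whenever $b>4r+2d$. The table gives exponents of $1/n$ for $g$ when $r=s=2$.

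| $(d_x,d_z)$ | Pinkse's Theorem 2 | Ceiling without B or without C | Exact under A–C |
|---|---|---|---|
| $(2,2)$ | $1/3$ | $1/3$ | $1/3$ |
| $(8,2)$ | $1/6$ | $1/3$ | $1/3$ |
| $(13,2)$ | $2/17$ | $8/25$ | $1/3$ |
| $(31,8)$ | $2/41$ | $8/55$ | $1/6$ |
| $(40,8)$ | $1/25$ | $1/8$ | $8/57$ |

A count of pairs explains the exponents. Oscillations of size $\delta^r$ in $a$ and $f$ can conceal a change of size $\delta^{2r}$ in $g$. About $n\delta^d$ observations have $Z$ within $\delta$ of $z^0$. Each has on average about $n\delta^{b+1}$ partners with nearly the same $x$ and nearly the same $g$. The change is undetectable while $\delta^{4r}n^2\delta^{b+d+1}$ is small. Without a level surface to draw on, the average number of partners falls to $n\delta^{b+d}$.

## 5 Conclusions

Pinkse uses marginal integration as a means of imposing weak separability. The results here show that separability, combined with a slope bound, also improves the best rate for the marginal integral. Under those conditions and $r$ derivatives, exactly $4r+3d_z-1$ controls can be integrated out without loss of rate.

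The estimator is built to establish rates, and I make no claim about its small sample performance. The smoothness orders are taken as known and as common to $a$ and $f$. Rougher densities may change the answer; Hou and Li (2026) study the role of design smoothness for conditional treatment effects. Nested separable structures are not covered.

## 6 References

- Birgé, L. and P. Massart (1995), "Estimation of integral functionals of a density," Annals of Statistics 23, 11–29.
- Bonvini, M. and E.H. Kennedy (2022), "Fast convergence rates for dose-response estimation," arXiv:2207.11825, revised 2026.
- Horowitz, J.L. and E. Mammen (2007), "Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions," Annals of Statistics 35, 2589–2619.
- Hou, Y. and Z. Li (2026), "Minimax rates for pointwise CATE estimation: the role of design smoothness," arXiv:2610.18623.
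- Juditsky, A.B., O.V. Lepski and A.B. Tsybakov (2009), "Nonparametric estimation of composite functions," Annals of Statistics 37, 1360–1404.
- Kennedy, E.H., S. Balakrishnan, J.M. Robins and L. Wasserman (2024), "Minimax rates for heterogeneous causal effect estimation," Annals of Statistics 52, 793–816.
- Kennedy, E.H., Z. Ma, M.D. McHugh and D.S. Small (2017), "Non-parametric methods for doubly robust estimation of continuous treatment effects," Journal of the Royal Statistical Society B 79, 1229–1245.
- Kerkyacharian, G. and D. Picard (1996), "Estimating nonquadratic functionals of a density using Haar wavelets," Annals of Statistics 24, 485–507.
- Lewbel, A. and O. Linton (2007), "Nonparametric matching and efficient estimators of homothetically separable functions," Econometrica 75, 1209–1227.
- Linton, O. and J.P. Nielsen (1995), "A kernel method of estimating structured nonparametric regression based on marginal integration," Biometrika 82, 93–100.
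- Nemirovsky, A.S. and D.B. Yudin (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley.
- Newey, W.K. (1994), "Kernel estimation of partial means and a general variance estimator," Econometric Theory 10, 233–253.
- Pinkse, J. (1999), "Feasible multivariate nonparametric regression estimation using weak separability," University of British Columbia working paper.
- Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008), "Higher order influence functions and minimax estimation of nonlinear functionals," IMS Collections 2, 335–421.
- Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009), "Semiparametric minimax rates," Electronic Journal of Statistics 3, 1305–1321.
- Schmidt-Hieber, J. (2020), "Nonparametric regression using deep neural networks with ReLU activation function," Annals of Statistics 48, 1875–1897.
- Shen, Y., C. Gao, D. Witten and F. Han (2020), "Optimal estimation of variance in nonparametric regression with random design," Annals of Statistics 48, 3589–3618.
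- Smolyak, S.A. (1963), "Quadrature and interpolation formulas for tensor products of certain classes of functions," Soviet Mathematics Doklady 4, 240–243.
- Zhang, Y., L. Liu and Z. Zhang (2026), "Higher-order debiased estimators for general treatment models," arXiv:2606.01706.

## A Proofs

Let $\mathcal V$ be a cube. Call a function $u$ on $\mathcal X\times\mathcal V$ *observable* if one can compute from each observation a weight $U$ and a point $W=(X,W')$ such that $U=0$ unless $W\in\mathcal X\times\mathcal V$, and for all bounded $\varphi$,

$$E\{U\varphi(W)\}=\int u\varphi,\qquad E\{U^2\varphi^2(W)\}\le C\int\varphi^2 .$$

Both $f$ and $q$ are observable, with $W=(X,Z)$ and weights $I(W\in\mathcal B)$ and $YI(W\in\mathcal B)$.

In Lemmas 1 and 2, $P\in\mathcal P$, $\tau'+2\beta\le1$, and $\eta=\eta(n)\to0$.

**Lemma 1** *Suppose $|\tilde g-g|\le C\eta$ on $\mathcal Z_{\tau'+2\beta}$. Let $\gamma=K_h*\tilde g$, where $K_h=h^{-d}K(\cdot/h)$ and $h=\eta^{1/r}$. Then on $\mathcal Z_{\tau'+\beta}$,*

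$$\|\gamma\|_{C^r}\le C,\qquad|\gamma-g|\le C\eta,\qquad|\nabla\gamma-\nabla g|\le C\eta^{1-1/r}.$$

*Proof:* Since $\|g\|_{C^r}\le L$, the function $K_h*g$ satisfies the three bounds, the last two by Taylor's theorem. The derivatives of order $k\le\lceil r\rceil$ of $K_h*(\tilde g-g)$ are bounded by $Ch^{r-k}$. For $k=\lceil r\rceil-1$, their increments are therefore at most

$$Ch^{r-k}\min(1,|z-z'|/h)\le C|z-z'|^{r-k}.\qquad\square$$

**Lemma 2** *Let $\gamma$ be as in Lemma 1, let $z\in\mathcal Z_{\tau'}$, and suppose $|\hat f-f|\le C\pi_n$ on $\mathcal B$. Treat $\gamma$ and $\hat f$ as fixed. Then $\bar f$ and $\bar q$ are well defined and observable, their $\|\cdot\|_{s,r}$ norms are bounded, and*

$$|\Psi(z)-g(z)|\le C(\pi_n\eta+n^{-1}),$$

$$|\nabla\Psi(z)-\nabla g(z)|\le C(\pi_n\eta^{1-1/r}+\eta+n^{-1}).$$

*Proof:* For large $n$, $\partial_1\gamma\ge1/(2L)$ and $|\partial_k\gamma|\le L+1$. For $|v-z_{-1}|_\infty\le c_0$, the choice of $c_0$ then gives

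$$\gamma(z_1-\beta/2,v)\le t_0-c_0,\qquad\gamma(z_1+\beta/2,v)\ge t_0+c_0 .$$

So $w(t,v)$ exists and is unique. Implicit differentiation gives $\|w\|_{C^r}\le C$. Composition with $w$ and averaging over $v$ preserve bounded $\|\cdot\|_{s,r}$ norms.

For $\bar f$, take $W=(X,\gamma(Z))$ and

$$U=(2c_0)^{1-d}\,\partial_1\gamma(Z)\,I(X\in\mathcal X,\ Z\in\text{range of }w).$$

For $\bar q$, multiply $U$ by $Y$. The change of variables $(t,v)=(\gamma(Z),Z_{-1})$ proves observability.

Now fix $x\in\mathcal X_\lambda$. By Assumption C, $g(\cdot,z_{-1})$ has an inverse $\xi$ on the interval $|t-g(z)|\le\beta/L$. Define $m_x(t)=a\{x,\xi(t),z_{-1}\}$. Because $r\ge2$, $m_x'$ is bounded and Lipschitz, uniformly in $x$. By (1), $a(x,z')=m_x\{g(z')\}$ whenever $g(z')$ lies in that interval.

Write $g\{w(t,v)\}=t+H(t,v)$, where $H=(g-\gamma)\circ w$. Then $|H|\le C\eta$ and $|\partial_tH|\le C\eta^{1-1/r}$. For $t$ near $t_0$, it follows that

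$$a\{x,w(t,v)\}-m_x(t)=m_x(t+H)-m_x(t)$$

is $O(\eta)$ and has $t$-derivative $O(\eta^{1-1/r})$.

Let $\bar a=\bar q/\bar f$. The function $\bar a-m_x$ is the average over $v$ of this difference with weights $f\{x,w(t,v)\}/\bar f(x,t)$. These weights and their $t$-derivatives are bounded, so $\bar a-m_x$ obeys the same two bounds. Since $g(z)=t_0+O(\eta)$ and $\nabla a(x,z)=m_x'\{g(z)\}\nabla g(z)$,

$$|a(x,z)-\bar a(x,t_0)|\le C\eta,\qquad|\nabla a(x,z)-\partial_t\bar a(x,t_0)\nabla\gamma(z)|\le C\eta^{1-1/r}. \tag{4}$$

Summing the geometric series gives $\tilde a=\bar a\{1-(1-\bar f/p_1)^M\}$, with $\bar a$ and $\bar f$ evaluated at $(x,\gamma(z'))$. At $z'=z$ we have $|1-\bar f/p_1|\le C\pi_n$. Hence at that point, by (4),

$$|a-\tilde a|\le C(\eta+\pi_n^M),\qquad|\nabla(a-\tilde a)|\le C(\eta^{1-1/r}+\pi_n^{M-1}).$$

Finally, (3) implies

$$\Psi(z')-g(z')=\int\{a(x,z')-\tilde a(x,z')\}\Big\{\frac{f(x,z')}{p_0(x)}-1\Big\}\lambda(x)\,dx .$$

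At $z'=z$, the second factor is $O(\pi_n)$ and its gradient is bounded. Evaluating the identity and its gradient at $z$ proves the lemma. $\square$

**Lemma 3** *Fix $l$ and $\nu\in\{0,1\}$. For $i\le l$, let $u_i$ be observable on $\mathcal X\times\mathcal V_i$ with $\|u_i\|_{s,r}\le C$. The cubes $\mathcal V_i$ have fixed sizes and dimensions $d_1\in\{1,d\}$ and $d_2=\dots=d_l=1$. Let $\omega$ be a known function with $|\omega|\le C$, let $v_i\in\mathcal V_i$, and let the multi-indices $\alpha_i$ satisfy $\sum|\alpha_i|\le\nu$. Put*

$$\Theta=\int\omega(x)\prod_{i=1}^l\partial_v^{\alpha_i}u_i(x,v_i)\,dx .$$

*From $l$ independent samples of Poisson$(N)$ size one can construct (i) an estimator of $\Theta$ with root mean square error at most $C\varepsilon_\nu(N,1)$, and (ii) an estimator with error at most $C\varepsilon_\nu(N,\log N)$ outside an event of probability $N^{-d-2}$.*

*Proof:* Take $T=1$ for (i) and $T=\lceil32(d+3)\log N\rceil$ for (ii).

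*Step 1: expansion.* At level $j\ge0$, cut $\mathcal V_i$ into $2^{jd_i}$ congruent cubes. Cut $\mathcal X$ into dyadic cubes of side $2^{-\lceil\max(jr/s,\ d_x^{-1}\log_2N)\rceil}$, whose volume is

$$V_j\asymp\min(2^{-jb},1/N).$$

The partitions are nested. Call the level 0 cubes of $\mathcal X$ *cells*. Their number is of order $N$.

Let $P_j$ be the orthogonal projection onto functions that, on each level $j$ box, are polynomials of degree less than $s$ in $x$ and less than $r$ in $v$. It is the product of a projection in $x$ and a projection in $v$, both bounded in supremum norm. Hence $|P_ju_i-u_i|\le C2^{-jr}$.

Derivatives of piecewise polynomials are taken within boxes. Apply Markov's inequality for polynomials to the difference between $P_ju_i(x,\cdot)$ and a Taylor polynomial of $u_i(x,\cdot)$. This gives $|\partial_v^\alpha(P_ju_i-u_i)|\le C2^{-j(r-|\alpha|)}$ for $|\alpha|\le1$.

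With $P_{-1}=0$, put $u_{ij}(x)=\partial_v^{\alpha_i}(P_j-P_{j-1})u_i(x,v_i)$. For $\mathbf j=(j_1,\dots,j_l)$, with ordered entries $j_{(1)}\ge\dots\ge j_{(l)}$, define

$$B_{\mathbf j}=2^{-r\sum_ij_i+\nu j_{(1)}},\qquad\Lambda_{\mathbf j}=N^{-1}2^{(2r+1)\sum_ij_i+(d-1)j_{(1)}}\prod_{k=2}^l\max(1,2^{bj_{(k)}}/N).$$

Then

$$\Theta=\sum_{\mathbf j}\int\omega\prod_iu_{ij_i},\qquad\Big|\prod_iu_{ij_i}\Big|\le CB_{\mathbf j},\qquad\sum_{\mathbf j}B_{\mathbf j}<\infty. \tag{5}$$

*Step 2: second moments.* Write $u_{ij}(x)=\int u_i\varphi_{ijx}$. The kernel $\varphi_{ijx}$ is supported on the box of level $\max(j-1,0)$ containing $(x,v_i)$. By scaling,

$$\int\varphi_{ijx}^2\le C2^{j(d_i+2|\alpha_i|)}/V_j .$$

Let $\hat u_{ij}(x)=N^{-1}\sum U\varphi_{ijx}(W)$, summed over sample $i$. It is unbiased, and the covariance formula for Poisson sums gives

$$|E\hat u_{ij}(x)\hat u_{ij}(x')|\le C+\frac{C\,2^{j(d_i+2|\alpha_i|)}}{NV_j}\,I\{x,x'\text{ share a cube of level }\max(j-1,0)\}.$$

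The right side is at most $C2^{j(d_i+2|\alpha_i|)}\max(1,2^{jb}/N)$. For any cell $Q$, its integral over $Q\times Q$ is at most $CN^{-2}2^{j(d_i+2|\alpha_i|)}$.

Put $F_{\mathbf jQ}=\int_Q\omega\prod_i\hat u_{ij_i}$. The $l$ samples are independent. Use the integral bound for one factor of highest level and the uniform bound for the others. Since

$$\sum_ij_i(d_i+2|\alpha_i|)\le\sum_ij_i+(d-1+2\nu)j_{(1)},$$

we obtain

$$\sum_QEF_{\mathbf jQ}^2\le CB_{\mathbf j}^2\Lambda_{\mathbf j}. \tag{6}$$

*Step 3: summation.* I claim that

$$\sum_{\mathbf j}B_{\mathbf j}\min\{1,(T\Lambda_{\mathbf j})^{1/2}\}\le C\varepsilon_\nu(N,T). \tag{7}$$

Let $y_k=j_{(k)}-j_{(k+1)}$, with $j_{(l+1)}=0$. Each vector $y$ of nonnegative integers arises from at most $l!$ indices $\mathbf j$. Set

$$A_k=rk-\nu,\qquad D_{pk}=(2r+1)k+d-1+\{\min(k,p)-1\}b,\qquad D_k=D_{kk}.$$

Then $B_{\mathbf j}=2^{-\sum_k A_ky_k}$ and $\Lambda_{\mathbf j}=\max_{1\le p\le l}N^{-p}2^{\sum_kD_{pk}y_k}$. It suffices to bound, for each $p$,

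$$\Sigma_p=\sum_y2^{-\sum_k A_ky_k}\min\Big\{1,\big(TN^{-p}2^{\sum_k D_{pk}y_k}\big)^{1/2}\Big\}.$$

Let $\kappa_p=\min_kA_k/D_{pk}$, which lies in $(0,1/2)$. The sum of $2^{-\sum A_ky_k}$ over those $y$ with $\lfloor\sum D_{pk}y_k\rfloor=i$ is at most $C(1+i)^{l-1}2^{-\kappa_pi}$.

If the minimizing $k$ is unique, the factor $(1+i)^{l-1}$ can be dropped. Indeed, that coordinate of $y$ is determined by $i$ and the other coordinates, and those carry the summable weights $2^{-(A_k-\kappa_pD_{pk})y_k}$. Summing over $i$ gives

$$\Sigma_p\le C(T/N^p)^{\kappa_p}(\log N)^{l-1},$$

without the last factor when the minimizer is unique.

For $k>p$, we have $A_k=A_p+(k-p)r$ and $D_{pk}=D_p+(k-p)(2r+1)$. Also $A_p/D_p<r/(2r+1)$, because $d\ge2$. Thus every minimizer has $k\le p$, and for such $k$, $D_{pk}=D_k$.

For $k\ge3$, we have $A_k\ge kA_2/2$ and $D_k\le(k-1)D_2$, so $kA_k/D_k>2A_2/D_2$. Let $\mu=\min(A_1/D_1,\,2A_2/D_2)$. For every $k\le p$,

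$$pA_k/D_k\ge kA_k/D_k\ge\mu,$$

and equality throughout requires $k=p\le2$.

There are thus two cases. If $p\kappa_p>\mu$, then $\Sigma_p=o(N^{-\mu})$, while $N^{-\mu}\le\varepsilon_\nu(N,T)$. Otherwise $p\le2$, the unique minimizer is $k=p$, and $\Sigma_p\le C(T/N^p)^{A_p/D_p}$. Since $D_1=2r+d$ and $D_2=4r+b+d+1$, this is one of the two terms of $\varepsilon_\nu(N,T)$. This proves (7).

*Step 4: the estimators.* Let $F_Q$ be the sum of $F_{\mathbf jQ}$ over the finitely many $\mathbf j$ with $T\Lambda_{\mathbf j}\le1$. It involves only observations with $X\in Q$, so Poisson sampling makes the $F_Q$ independent. By (5)–(7) and Minkowski's inequality,

$$\Big|\sum_QEF_Q-\Theta\Big|\le C\varepsilon_\nu(N,T),\qquad\varsigma^2:=\sum_QEF_Q^2\le\frac{C\varepsilon_\nu^2(N,T)}T,\qquad|EF_Q|\le\frac CN .$$

For $T=1$, the estimator $\sum_QF_Q$ proves (i).

For (ii), assign the cells independently and uniformly to $T$ groups. Let $G_i$ be $T$ times the sum of the $F_Q$ in group $i$. The estimator is a median of $G_1,\dots,G_T$.

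The conditional mean of $G_i$ given the assignment is a sum of $O(N)$ independent terms, each bounded by $CT/N$. By Hoeffding's inequality, all these conditional means are within $TN^{-1/2}\log N=o\{\varepsilon_\nu(N,T)\}$ of $\sum_QEF_Q$, except with probability $2T\exp(-c\log^2N)$.

Given the assignment, the $G_i$ are independent and their variances sum to at most $T^2\varsigma^2$. At most $T/8$ of them have variance above $8T\varsigma^2$. Each of the others deviates from its conditional mean by more than $8\varsigma\sqrt T$ with probability at most $1/8$. By Hoeffding's inequality, more than $T/4$ of them do so with probability at most $\exp(-T/32)\le N^{-d-3}$.

Outside these events, more than half of the $G_i$ are within $C\varepsilon_\nu(N,T)$ of $\Theta$, and so is their median. $\square$

### Proof of Theorem 1

For $\hat f$, use the piecewise polynomial projection estimator, with the degrees in Lemma 3, on boxes whose sides are of order $\pi_n^{1/s}$ in $x$ and $\pi_n^{1/r}$ in $z$. Clip it to $[1/L,L]$. The approximation error is $O(\pi_n)$. Bernstein's inequality for the coefficients bounds the uniform stochastic error by

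$$C\{\log n/(n\pi_n^{(b+d)/r})\}^{1/2}=C\pi_n$$

with probability at least $1-1/n$.

Each product in (3) has at most $M+1$ unknown factors. Take $N=\lfloor n/\{2(M+1)(M+2)\}\rfloor$. Each part of the sample can then supply $M+1$ independent Poisson$(N)$ samples, except with exponentially small probability. At each stage, condition on the pilot and on the earlier stages. By Lemma 2, all the integrals making up $\Psi(z)$ and $\nabla\Psi(z)$ satisfy the conditions of Lemma 3. The known factors $\lambda$, $1/p_0$, $1/p_1$ and $\partial_k\gamma(z)$ go into $\omega$.

The target of stage 0 is within $C\pi_n$ of $g$. By Lemma 3(ii), a union bound over the $O(n^d)$ grid points, and the Lipschitz continuity of $g$, stage 0 has uniform error at most $C\eta_0$ with probability $1-O(1/n)$.

Suppose stage $k-1$ has uniform error at most $C\eta_{k-1}$. By Lemmas 1–3, the grid estimate of stage $k$ has uniform error at most

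$$C\{\pi_n\eta_{k-1}+n^{-1}+\varepsilon_0(n,\log n)\}\le C\eta_k$$

with conditional probability $1-O(1/n)$. The number of stages is fixed. So with probability $1-O(1/n)$, the last stage starts from an error of order $\eta=\eta_{M-1}\le2\varepsilon_0(n,\log n)$.

It remains to check that the errors in Lemma 2 are negligible at this $\eta$. From the exponents in (2), $\pi_n\eta=o\{\varepsilon_0(n,1)\}$ and $\eta=o\{\varepsilon_1(n,1)\}$. Up to logarithms, $\pi_n\eta^{1-1/r}$ is bounded by the sum of two powers of $1/n$, with exponents

$$\frac r{2r+b+d}+\frac{r-1}{2r+d}\qquad\text{and}\qquad\frac r{2r+b+d}+\frac{4r-4}{4r+b+d+1}.$$

Since $r\ge2$, each strictly exceeds the corresponding exponent in $\varepsilon_1(n,1)$.

Lemma 3(i) now gives the pointwise bounds for $g$ and $\nabla g$. Lemma 3(ii) gives the uniform bounds, because $g$ and $\nabla g$ are Lipschitz. After clipping, the exceptional events contribute $O(1/n)$ to the risk. The bounds for $\nabla g/\partial_1g$ follow because the ratio is Lipschitz when its numerator is bounded and its denominator is at least $1/L$. $\square$

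### Proof of Theorems 2 and 3

*Step 1: reduction to testing.* Throughout, $Y\in\{-1,1\}$ and $(X,Z)\in\mathcal B$, so a distribution is determined by $(f,a)$. Let $f_0=2^{-d}$. Fix a $C^\infty$ function $\chi$ supported in $[-1,1]^d$ with

$$|\chi|\le1,\qquad\int\chi=0,\qquad\chi(0)>0,\qquad\partial_2\chi(0)>0 .$$

The scale $\delta$, chosen below, tends to zero polynomially in $n$. Put $\rho=c_1\delta^r$ for a small constant $c_1\le1$. The constants $C$ below do not depend on $c_1$.

For pointwise loss, take $T=1$, $J=1$ and $z^1=z^0$. For uniform loss, take $T=\log n$ and $J\asymp1/\delta$ points $z^1,\dots,z^J\in\mathcal Z_\tau$ whose first coordinates are at least $7\delta$ apart. Let $\chi_k(z)=\chi\{(z-z^k)/\delta\}$.

For each $\sigma\in\{-1,1\}^J$, I construct a prior on the model, with resulting sample law $\mathbb Q_\sigma$. The priors have two properties.

(a) If $\sigma$ and $\sigma'$ differ in one coordinate, then $\mathrm{KL}(\mathbb Q_\sigma,\mathbb Q_{\sigma'})\le Cc_1^2T$.

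(b) There are known numbers $\Gamma_k$ and a separation $\Delta>0$ such that, with prior probability $1-o(1)$, one fixed component $\Gamma'$ of $\Gamma$ satisfies $-\sigma_k\{\Gamma'(z^k)-\Gamma_k\}\ge\Delta$ for all $k$.

On the event in (b), an estimator with error below $\Delta$ at all the $z^k$ recovers $\sigma$.

For $J=1$ and small $c_1$, Pinsker's inequality shows that every test of $\sigma$ has average error probability at least $0.4$. For uniform loss, use the $J$ vectors with exactly one negative entry, and take the vector of ones as reference. Fano's inequality bounds the average error probability below by $1-(Cc_1^2\log n+\log2)/\log J$, which is again at least $0.4$ for small $c_1$.

In both cases, the estimation error is at least $\Delta$ with probability at least $1/4$ under some distribution in the model.

*Step 2: the first term.* Take $\delta=(T/n)^{1/(2r+d)}$ and the point priors

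$$f=f_0,\qquad a=z_1/4-\rho\sum_k\sigma_k\chi_k .$$

These distributions belong to $\mathcal P$, and $g=a$. The divergence in (a) is at most $Cn\rho^2\delta^d=Cc_1^2T$. Property (b) holds for $g$, $\partial_2g$ and $\partial_2g/\partial_1g$ with $\Delta\asymp\delta^{r-\nu}$. This gives the first term of $\varepsilon_\nu(n,T)$.

*Step 3: the second family.* Let $e=1$ for Theorem 2 and $e=d$ for Theorem 3. Step 2 already proves the result unless

$$\frac{4r-2\nu}{4r+b+d+e}<\frac{r-\nu}{2r+d}.$$

Since $4r-2\nu\ge4(r-\nu)$, we may therefore assume $b+e>4r+3d$. Take $\delta=(T/n^2)^{1/(4r+b+d+e)}$. Then

$$n\delta^{b+e}\to0,\qquad b>2r+1. \tag{8}$$

Choose a $C^\infty$ function $\phi$ supported in $(-1,1)^{d_x}$ with $\sum_{i\in\mathbb Z^{d_x}}\phi^2(x-i)=1$. To obtain one, divide a bump that is positive on $[-1/2,1/2]^{d_x}$ by the square root of the sum of its squared translates. With $\delta_x=\delta^{r/s}$ and independent fair signs $\xi_{ki}$, put

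$$\theta_k(x)=\sum_i\xi_{ki}\,\phi(x/\delta_x-i).$$

Then $E_\xi\theta_k(x)=0$ and $E_\xi\theta_k^2(x)=1$ for every $x$. Also $|\theta_k|\le C_\theta$ for a constant $C_\theta$, and $\|\theta_k\|_{C^s}\le C\delta^{-r}$. The prior is the law of

$$f=f_0\Big\{1+\rho\sum_k\theta_k(x)\chi_k(z)\Big\},\qquad a=a_0(z)+\rho\sum_k\sigma_k\psi_k(z)\{\theta_k(x)-\rho\chi_k(z)\}. \tag{9}$$

There are three choices of $a_0$ and $\psi_k$.

*For $\mathcal P$.* Let $a_0=z_1/4$ and $\psi_k(z)=\psi\{(z_1-z_1^k)/\delta\}$, where $\psi$ is smooth, equals one on $[-2,2]$, and vanishes outside $[-3,3]$. Then $a=m(x,g^*)$ with

$$g^*=z_1-4\rho^2\sum_k\sigma_k\chi_k,\qquad m(x,t)=\frac t4+\rho\sum_k\sigma_k\theta_k(x)\,\psi\Big(\frac{t-z_1^k}\delta\Big).$$

To check this, note that $g^*=z_1$ off the supports of the $\chi_k$. On the support of $\chi_k$, both $g^*$ and $z_1$ are within $2\delta$ of $z_1^k$, so the $k$-th cutoff equals one at both and the others vanish. Since $\rho/\delta\to0$, both $\partial_tm$ and $\partial_1a$ lie in $[1/8,1/2]$. Assumptions B and C hold.

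*For Assumptions A and C.* Let $J=1$, $a_0=z_1/4$ and $\psi_1=\chi_1$. Again $\partial_1a\ge1/8$.

*For Assumptions A and B.* Let $J=1$, $a_0=(C_\theta+1)\rho\chi_1$ and $\psi_1=\chi_1$. Then $a=m(x,\chi_1)$ with

$$m(x,t)=\rho\{C_\theta+1+\sigma_1\theta_1(x)\}t-\sigma_1\rho^2t^2,$$

which is strictly increasing on $[-1,1]$.

In all three cases Assumption A holds, because the amplitude $\rho$ offsets the factor $\delta^{-r}$ in the Hölder norms. Since $\int\chi=0$, $f$ is a density and $X$ is uniform.

*Step 4: separation.* Let $\vartheta_k=\int\theta_k\lambda$. As $\lambda$ is bounded, $E_\xi\vartheta_k^2\le C\delta_x^{d_x}=C\delta^b$. By (8),

$$E_\xi\max_k\vartheta_k^2\le C\delta^{b-1}=o(\rho^2).$$

From (9),

$$g=a_0-\rho^2\sum_k\sigma_k\psi_k\chi_k+\rho\sum_k\sigma_k\vartheta_k\psi_k .$$

At $z^k$, the product $\psi_k\chi_k$ is a positive constant, and $\partial_2(\psi_k\chi_k)$ is a positive constant times $1/\delta$. With prior probability $1-o(1)$, the last sum and its derivative are negligible compared with the middle term at every $z^k$. Thus (b) holds for $g$ and $\partial_2g$ with

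$$\Delta\asymp\delta^{2r-\nu}=(T/n^2)^{(2r-\nu)/(4r+b+d+e)}.$$

For $\mathcal P$ it also holds for $\partial_2g/\partial_1g$, because $\partial_2a_0=0$ and $\partial_1g\in[1/8,1/2]$. These are the required separations.

*Step 5: divergence.* Let $S_k^0$ be the cube $|z-z^k|_\infty\le\delta$. Let $S_k$ be the slab $\{z\in\mathcal Z_1:|z_1-z_1^k|\le3\delta\}$ if $e=1$, and let $S_k=S_k^0$ if $e=d$. The sets $S_k$ are disjoint and have volume $O(\delta^e)$.

Take as reference the distribution $P_0$ given by $(f_0,a_0)$. Let $R=Y/\{1+Ya_0(Z)\}$, so that $|R|\le2$ and $E_0(R|X,Z)=0$. An observation with $Z$ outside all the $S_k$ has likelihood ratio one. An observation with $Z\in S_k$ has likelihood ratio

$$1+u=(1+\rho\theta_k\chi_k)\{1+\sigma_k\rho R\psi_k(\theta_k-\rho\chi_k)\}.$$

Here $|u|\le C\rho\le1/2$. Moreover,

$$E_\xi u=\sigma_k\rho^2R\psi_k\chi_k(E_\xi\theta_k^2-1)=0. \tag{10}$$

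Join two observations by an edge if their $Z$ values lie in the same $S_k$ and their $X$ values are less than $2\delta_x$ apart in the maximum norm. Distinct connected components involve disjoint sets of signs. The density of $\mathbb Q_\sigma$ with respect to $P_0^n$ is therefore the product, over components $\mathcal K$, of

$$\ell_{\sigma,\mathcal K}=E_\xi\prod_{i\in\mathcal K}(1+u_i).$$

By (10), the linear terms vanish when the product is expanded. Hence

$$|\ell_{\sigma,\mathcal K}-1|\le C\rho^22^{|\mathcal K|},\qquad\ell_{\sigma,\mathcal K}\ge2^{-|\mathcal K|}. \tag{11}$$

The law of the regressors does not depend on $\sigma$. Given the regressors, the responses in distinct components are independent. Their densities with respect to $P_0$ are $\ell_{\sigma,\mathcal K}/p_{\mathcal K}$, where

$$p_{\mathcal K}=E_0(\ell_{\sigma,\mathcal K}\mid\text{regressors})\ge2^{-|\mathcal K|}$$

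does not depend on $\sigma$.

Now change $\sigma_k$ alone. Components outside $S_k$ are unaffected. Singletons are unaffected by (10). A component in $S_k$ with no observation in $S_k^0$ is also unaffected, since $\chi_k$ vanishes on it and $-\theta_k$ has the same law as $\theta_k$.

Call the remaining components *active*. By (11), the conditional $\chi^2$ divergence of an active component is at most $C\rho^416^{|\mathcal K|}$. Since $\mathrm{KL}\le\chi^2$, the chain rule gives

$$\mathrm{KL}(\mathbb Q_\sigma,\mathbb Q_{\sigma'})\le C\rho^4\,E\sum_{\mathcal K\text{ active}}16^{|\mathcal K|}.$$

Given the signs, the regressors are independent with density at most $2f_0$. An active component of size $j\ge2$ contains a spanning tree rooted at an observation in $S_k^0$. There are $j^{j-1}$ rooted trees on $j$ labeled vertices. Integrating from the leaves to the root, the expected number of active components of size $j$ is at most

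$$\binom nj\,j^{j-1}\,C\delta^d\,(C\delta^{b+e})^{j-1}\le C'n\delta^d\,(C'n\delta^{b+e})^{j-1}.$$

By (8), the resulting geometric series is dominated by its term $j=2$. Therefore

$$\mathrm{KL}(\mathbb Q_\sigma,\mathbb Q_{\sigma'})\le C\rho^4n^2\delta^{b+d+e}=Cc_1^4T .$$

This proves (a) and completes the proofs of both theorems. $\square$
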